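# Witness Encryption from NP-Hardness of Learning with a Linear Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Kabanets (CCC 2025) characterized witness encryption by *deterministic* witness-preserving ("half-Levin") reductions to a learning problem with a *superpolynomial* gap. We extend their characterization to *randomized* reductions whose gap in description length is only *linear*.

Call a reduction $\ell$-local if each labeled example can be computed from $\ell$ bits, or parities, of the reduction's coins. Say that it has gap $g$ if its concepts have $s$-bit descriptions and its no-instances defeat every fixed, efficiently evaluable class of $2^{gs}$ hypotheses. We show:

- Witness encryption for $L\in\mathsf{NP}$ is equivalent to an $\ell$-local half-Levin reduction with gap $1.01\,\ell$. Gap $O(\ell)$ suffices even if the concept has only constant correlation $\alpha$ with the labels and the hypotheses may have constant correlation $\beta<\alpha^2$.
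- For all constants $\alpha<1$ and $\beta>0$, such reductions with gap $\Omega(\ell)$ exist unconditionally. The threshold therefore cannot be lowered by more than a constant factor without proving that witness encryption exists.

We also show, using a recent theorem of Hair and Sahai, that learning $m$-input circuits of size $s$ by circuits of size $s\cdot m^{1-\gamma}$ is NP-hard under randomized reductions, for every $\gamma>0$. The factor obtained by Goldberg and Kabanets was $m^{1/(\log\log m)^{O(1)}}$.

**Keywords and phrases** witness encryption, NP-hardness of learning, hardness magnification

## 1 Introduction and Background

Proofs that learning is hard tend to come in two kinds. Some start from an NP-complete problem and rule out only hypotheses that are not much larger than the target concept. Others rule out all efficient hypotheses and start from cryptography. This paper locates a point at which a proof of the first kind becomes a cryptographic construction.

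**NP-hardness of learning**

Applebaum, Barak, and Xiao [1] cast learning as a promise problem $\mathsf{CGL}_{s_1}^{s_2}[\varepsilon]$. Its input is a sampler of labeled examples $(x,b)\in\{0,1\}^m\times\{0,1\}$. In a yes-instance, some circuit of size $s_1(m)$ computes $b$ from $x$. In a no-instance, every circuit of size $s_2(m)$ succeeds with probability less than $1/2+\varepsilon(m)$.

Hirahara [10] proved the analogous problem for programs NP-hard with $s_2/s_1=m^{1/(\log\log m)^{O(1)}}$. Goldberg and Kabanets [5] obtained the same gap for circuits. Both reductions are randomized, and both draw a random table longer than $s_2$.

**Witness encryption**

Witness encryption [3] uses an instance $z$ of an NP language as a public key. Any witness for $z$ decrypts, and the message is hidden when $z$ is a no-instance. A reduction to learning is *half-Levin* if a witness for $z$ can be turned efficiently into a concept that fits the examples. The main theorem of [5] ties these notions together.

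▶ **Theorem 1** ([5, Theorem 4]). *A language $L\in\mathsf{NP}$ has perfectly correct $\mathsf{P/poly}$-secure witness encryption if and only if, for some polynomial $s_1$, a single deterministic honest half-Levin reduction maps $L$ to $\mathsf{CGL}_{s_1}^{s_2}[\varepsilon]$ for all polynomials $s_2$ and $1/\varepsilon$.*

Here "honest" means that $m\ge |z|^{\Omega(1)}$. The reductions in Theorem 1 are far from the known ones: they use no coins, and their gap exceeds every polynomial. Remark 11 of [5] leaves open how to get even non-trivial witness encryption from a randomized half-Levin reduction that uses more than $s_2$ coins. Publishing the coins does not work, since the no-instances are only guaranteed to defeat hypotheses too small to store them.

### 1.1 Our Results

**Witness encryption from a linear gap**

A randomized reduction maps an instance $z\in\{0,1\}^n$ and coins $\rho$ to a distribution $\mathcal E_{z,\rho}$ of labeled examples. We use the following parameters, defined formally in Section 2.1.

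- The reduction is *$\ell$-local* if one example can be drawn using $\ell$ parity queries to $\rho$. Every reduction is $\ell$-local for some $\ell\le|\rho|$.
- It has *completeness $\alpha$* if a witness and $\rho$ efficiently yield an $s$-bit concept whose expected correlation with the labels is at least $\alpha-o(1)$.
- It has *soundness $\beta$ at gap $g$* if, on no-instances, the best member of any efficiently evaluable class of $2^{gs}$ hypotheses has expected correlation at most $\beta+o(1)$. The class is fixed before $\rho$ is drawn, and its best member is chosen afterwards. We call $gs$ the *budget*. The reduction is *strongly sound* if the expected correlation is negligible.

Let $\Delta(a,a')$ be the Kullback–Leibler divergence, in bits, of a coin with heads probability $(1+a)/2$ from one with heads probability $(1+a')/2$.

▶ **Theorem 2.** *Let $L\in\mathsf{NP}$, and fix constants $0<\alpha\le1$, $0\le\beta<\alpha^2$, and $\kappa>1/\Delta(\alpha,\sqrt\beta)$. The following are equivalent.*

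1. *$L$ has $\mathsf{P/poly}$-secure witness encryption with decryption error at most $2^{-n}$.*
2. *For some $\ell=\ell(z)\ge1$, $L$ has an $\ell$-local randomized half-Levin reduction to learning with completeness $\alpha$ and soundness $\beta$ at gap $\kappa\ell$.*
3. *$L$ has a deterministic half-Levin reduction to learning whose concept errs with probability at most $2^{-n}$, and which is strongly sound at every polynomial gap.*

*Moreover, if the soundness in item 2 holds only against uniform classes, then $L$ has $\mathsf{BPP}$-secure witness encryption with the same decryption error.*

Since $\Delta(1,0)=1$, any $\kappa>1$ works in the setting $\alpha=1,\ \beta=0$ of Theorem 1. The implication from item 2 to item 3 is a magnification statement: a linear gap implies every polynomial gap. If each example is an affine function of $\rho$ once the sampler's seed is fixed, then one can take $\ell=m+1$. For such reductions, a gap just above the example length suffices.

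Theorem 2 allows an exponentially small decryption error. When the witness map also reads few coins, we recover exactly the two conditions of Theorem 1.

▶ **Theorem 3.** *For $L\in\mathsf{NP}$, the conditions of Theorem 1 are equivalent to the following one. For some $\ell,q\ge1$, $L$ has a perfectly complete randomized half-Levin reduction to learning in which each example reads at most $\ell$ bits of $\rho$, the witness map reads at most $q$ bits of $\rho$, and strong soundness holds at budget $4q\ell\lceil\log^2n\rceil$.*

For $q\le s$, this is a gap of $O(\ell\log^2 n)$. Witness encryption for NP and $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$ together imply public-key encryption (see [5, Theorem 3]), which gives the following.

▶ **Corollary 4.** *If $\mathsf{SAT}$ has a reduction as in Theorem 3, then $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$ implies that public-key encryption exists.*

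**Unconditional NP-hardness below the threshold**

With a smaller constant in place of $\kappa$, item 2 of Theorem 2 is provable.

▶ **Theorem 5.** *For every $\eta\in(0,1)$ there is $\kappa_0>0$ as follows. For all sufficiently large constants $\ell$, every $L\in\mathsf{NP}$ has an $\ell$-local randomized half-Levin reduction to learning with completeness $1-\eta$ and soundness $\eta$ at gap $\kappa_0\ell$.*

For example, take $\alpha=0.9$ and $\beta=0.1$. Then gap $\kappa_0\ell$ holds unconditionally, while gap $\kappa\ell$ is equivalent to witness encryption. We can also approach the threshold of Theorem 3, with perfect completeness and with ordinary circuits as concepts.

▶ **Theorem 6.** *Fix $\gamma\in(0,1)$ and a polynomial $s_1(m)\ge2m$. Put $s_2(m)=s_1(m)\cdot m^{1-\gamma}$ and $\varepsilon(m)=2^{-m^{1-\gamma}}$. Every $L\in\mathsf{NP}$ has an honest randomized half-Levin reduction to $\mathsf{CGL}_{s_1}^{s_2}[\varepsilon]$. This reduction meets the requirements of Theorem 3 with $n\le\ell\le m$, except that its budget is $q\ell^{1-\gamma}$.*

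This improves both the gap and the advantage in [5, Theorem 8].

▶ **Remark 7.** The gaps in Theorems 2 and 3 limit the description length of a hypothesis. Its evaluation time may be any polynomial. For deterministic reductions this limit changes nothing, because a class can consist of a single circuit. For randomized reductions it is the relaxation that makes Theorems 5 and 6 provable. We do not claim that a fixed gap in circuit size alone gives superpolynomial security; Remark 21 says what it does give. We retain the half-Levin requirement throughout.

### 1.2 Related Work

Apart from [5], the closest work is that of Hirahara and Nanashima [11]. They characterize Pessiland by the difference between approximation factors $\ell^{1-o(1)}$ and $O(\ell)$ for description length in agnostic learning, where their $\ell$ is the "advice complexity of sampling". The idea that such a sampling parameter marks a cryptographic threshold is theirs. Crossing their threshold bases one-way functions on the average-case hardness of NP. Our parameter counts queries to the coins of a reduction, and crossing our threshold is equivalent to witness encryption, with no hardness assumption.

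Liu, Mazor, and Pass [14] characterize witness encryption by laconic zero-knowledge arguments. Hair and Sahai [8] construct it in the generic group model, from a new hardness theorem for the minimum distance of codes. We use that theorem, currently a preprint, only for Theorem 6. Both of our unconditional reductions follow Hirahara's method [10] of masking the shares of a secret with a random table.

### 1.3 Overview of Techniques

**Proofs of Theorems 2 and 3.** The sender keeps $\rho$ secret and discloses only the answers to the queries made by $O(s)$ sample runs. The label of one more example masks the message. The disclosed answers take $O(s\ell)$ bits, so an adversary holding them is a member of a small class.

The receiver draws fresh coins $\rho'$ consistent with those answers and uses the concept for $\rho'$. Since a concept has only $s$ bits, a typical new run reveals little about it. Hence the substitute concept predicts nearly as well as the real one. For Theorem 3, a counting argument replaces this estimate and bounds the number of errors with certainty.

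Resampling a random oracle consistently with known queries goes back to Impagliazzo and Rudich [13]. Publishing the queries of sample runs was used by Canetti, Kalai, and Paneth [2] to remove random oracles from obfuscators. The information estimate is of a kind familiar from generalization bounds [18]. The final amplification is the polarization of [17], carried to encryption in [12].

**Proofs of Theorems 5 and 6.** We share the label so that reconstructing it requires a solution of a linear system, and we mask the shares using $\rho$. If one hypothesis succeeded on many tables, then conditioning on those tables would bias the mask along some solution. For Theorem 5 we rule this out by a density-restoring argument as in [7]. For Theorem 6 we use hypercontractivity as in [4].

## 2 Preliminaries

Logarithms are in base 2. Each $L\in\mathsf{NP}$ comes with a fixed witness relation, and $n=|z|$. All statements are for sufficiently large $n$. Bounds written $o(1)$ or $\mathsf{negl}(n)$ hold uniformly over instances of length $n$.

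The *correlation* of a predictor $h$ is
$$\mathrm{corr}(h,\mathcal E)=2\Pr_{(x,b)\sim\mathcal E}[h(x)=b]-1.$$
An *adversary* is a probabilistic polynomial-time (PPT) algorithm given $z$ and polynomially long advice that depends on $z$. This is equivalent to using circuit families, since one may fix a worst $z$ of each length. A *uniform* adversary has no advice.

### 2.1 Reductions to Learning

▶ **Definition 8** (Half-Levin reduction to learning). *Such a reduction consists of deterministic polynomial-time algorithms $R,W,\mathrm{Ev}$ and uses uniform coins $\rho\in\{0,1\}^N$. It is deterministic if $N=0$.*

- *$R(z,\rho)$ is a circuit $\mathcal E_{z,\rho}$ that maps a uniform seed $r$ to a labeled example.*
- *For a witness $w$ of $z$, the string $K=W(z,w,\rho)\in\{0,1\}^s$ describes the concept $\mathrm{Ev}(z,K,\cdot)$.*

*It has* completeness $\alpha$ *if, for every $z\in L$ and every witness $w$,*
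$$\mathbb E_\rho\,\mathrm{corr}\big(\mathrm{Ev}(z,K,\cdot),\mathcal E_{z,\rho}\big)\ge\alpha-o(1).$$
*It is* perfectly complete *if this correlation is $1$ for every $\rho$.*

All lengths and query bounds are polynomially bounded and efficiently computable from $z$, and $s\ge1$. In a reduction to CGL, the string $K$ encodes a circuit.

▶ **Definition 9** (Locality). *The reduction is* $\ell$-local *if a polynomial-time algorithm, given $z$ and $r$, computes $\mathcal E_{z,\rho}(r)$ using at most $\ell$ adaptive queries of the form $\langle v,\rho\rangle\bmod 2$. The* view *of such a run is the pair $(r,\pi)$, where $\pi\in\{0,1\}^\ell$ lists the answers, padded with zeros.*

▶ **Definition 10** (Soundness). *A* class with budget $S$ *assigns to each $z$ a distribution over $\mathrm{poly}(n)$-size circuits $U(\pi,x)$ with $\pi\in\{0,1\}^{\lfloor S\rfloor}$. It is* uniform *if $U$ can be sampled from $z$ in polynomial time. The reduction has* soundness $\beta$ at budget $S$, *or* at gap $S/s$, *if for every such class and all $z\notin L$,*
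$$\mathbb E_{U,\rho}\ \max_\pi\ \mathrm{corr}\big(U(\pi,\cdot),\mathcal E_{z,\rho}\big)\le\beta+o(1),$$
*where $U$ and $\rho$ are independent. It is* strongly sound *if the left side is at most $\mathsf{negl}(n)$.*

By averaging, it suffices to consider one fixed circuit $U$ for each $z$ in the non-uniform case. Any failure probability of the reduction is absorbed into $\alpha$ and $\beta$.

### 2.2 Witness Encryption

▶ **Definition 11** ([3]). Witness encryption *for $L$ consists of a PPT algorithm $\mathsf{Enc}$ and a deterministic polynomial-time algorithm $\mathsf{Dec}$. Its* decryption error *is the maximum of $\Pr[\mathsf{Dec}(\mathsf{Enc}(z,\mu),z,w)\ne\mu]$ over $z\in L$ of length $n$, witnesses $w$, and bits $\mu$. It is* perfectly correct *if this error is zero. It is* $\mathsf{P/poly}$-secure *(respectively,* $\mathsf{BPP}$-secure*) if, for $z\notin L$, adversaries (respectively, uniform adversaries) distinguish $\mathsf{Enc}(z,0)$ from $\mathsf{Enc}(z,1)$ with only negligible advantage.*

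▶ **Definition 12.** *An* $(\alpha,\beta)$-scheme *for $L$ is a PPT sampler $z\mapsto(X,B)$, where $B$ is a bit, together with a PPT decoder. Given $z\in L$, a witness, and $X$, the decoder predicts $B$ with correlation at least $\alpha$. For $z\notin L$, every adversary predicts $B$ from $X$ with correlation at most $\beta+\mathsf{negl}(n)$.*

▶ **Fact 13.** *Suppose $\Pr[A(X,B\oplus1)=1]-\Pr[A(X,B)=1]=\delta$. Then, for a uniform bit $c$, the guess $c\oplus A(X,c)$ has correlation $\delta$ with $B$.*

This follows by considering the cases $c=B$ and $c\ne B$. We also need Levin's form of Yao's XOR lemma. A proof appears in Appendix A.

▶ **Lemma 14** (see [6]). *Fix a rational $\beta\in(0,1]$, and let $0<\varepsilon\le1$. Suppose $A$ predicts $B_1\oplus\dots\oplus B_k$ from $X_1,\dots,X_k$ with correlation at least $\beta^k+\varepsilon$, where the pairs $(X_i,B_i)$ are independent copies of $(X,B)$. Then a uniform algorithm making $\mathrm{poly}(k/\varepsilon)$ calls to $A$ and to a sampler for $(X,B)$, with polynomial overhead, predicts $B$ from $X$ with correlation at least $\beta+\varepsilon/(30k)$.*

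### 2.3 Hardness of Approximation and Fourier Analysis

▶ **Lemma 15** ([9]). *For every constant $\varepsilon>0$, each $L\in\mathsf{NP}$ reduces in polynomial time to systems of linear equations over $\mathbb F_2$, with three distinct variables per equation, as follows. A witness for $z$ yields, in polynomial time, an assignment satisfying a $1-\varepsilon$ fraction of the equations. If $z\notin L$, no assignment satisfies more than a $1/2+\varepsilon$ fraction.*

▶ **Lemma 16** ([16]). *There is a constant $\sigma>0$ such that, if a two-prover game has value at most $11/12$ and at most eight answers per prover, then its $t$-fold parallel repetition has value at most $2^{-\sigma t}$.*

▶ **Lemma 17** ([8, Theorem 1.6]). *For every constant $\varepsilon\in(0,1)$, a deterministic polynomial-time reduction maps a 3-CNF to a binary linear code of some length $\ell_0$ and an integer $k\ge1$ as follows. A satisfying assignment yields, in polynomial time, a nonzero codeword of weight at most $k$. If the formula is unsatisfiable, every nonzero codeword has weight greater than $k\ell_0^{1-\varepsilon}$.*

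▶ **Lemma 18** (Hypercontractivity; see [15]). *For $f:\{0,1\}^N\to\mathbb R$ and $\theta\in[0,1]$,*
$$\sum_{Q\subseteq[N]}\theta^{|Q|}\hat f(Q)^2\le\|f\|_{1+\theta}^2 .$$

## 3 Proofs of Main Results

### 3.1 From a linear gap to witness encryption

#### 3.1.1 Proof of Theorem 2

▶ **Lemma 19.** *Item 2 of Theorem 2 implies that $L$ has an $(\alpha_1,\beta_1)$-scheme, for some rational constants $\alpha_1,\beta_1\in(0,1)$ with $\beta_1<\alpha_1^2$.*

**Proof.** By continuity of $\Delta$, choose rationals $\beta_1,\alpha_1,\alpha_0$ with
$$\beta<\beta_1,\qquad \sqrt{\beta_1}<\alpha_1<\alpha_0<\alpha,\qquad \Delta(\alpha_0,\alpha_1)>1/\kappa .$$
Let $k=\lceil\kappa s\rceil$. The sampler works as follows.

> Draw $\rho$, seeds $r_1,\dots,r_k$, and $J\in[k]$, all uniformly and independently. Let $V_j=(r_j,\pi_j)$ be the view of the run that produces $(x_j,b_j)=\mathcal E_{z,\rho}(r_j)$. Output $X=(J,V_1,\dots,V_{J-1},x_J)$ and $B=b_J$.

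The decoder, given a witness $w$, works as follows.

> Replay the views $V_1,\dots,V_{J-1}$ to obtain the linear equations that they impose on $\rho$. Draw a uniform solution $\rho'$ by Gaussian elimination. Compute $K'=W(z,w,\rho')$ and output $\mathrm{Ev}(z,K',x_J)$.

*Correctness.* Fix $z\in L$ and $w$, and let $K=W(z,w,\rho)$. For fixed seeds, a string $\rho$ produces given answers exactly when it satisfies the corresponding equations. So, conditioned on $J=j$ and $V_{<j}$, the string $\rho$ is uniform on the affine space from which $\rho'$ is drawn. Under this conditioning, $K'$ has the same distribution as $K$ and is independent of $V_j$. Therefore
$$
\mathrm{KL}\big((J,V_{\le J},K)\,\big\|\,(J,V_{\le J},K')\big)
=\frac1k\sum_{j=1}^k I(K;V_j\mid V_{<j})
=\frac{I(K;V_{\le k})}{k}\le\frac sk\le\frac1\kappa .
$$

Let $a$ and $a'$ be the correlations of $\mathrm{Ev}(z,K,x_J)$ and $\mathrm{Ev}(z,K',x_J)$ with $b_J$. The view $V_J$ determines $(x_J,b_J)$, so whether the concept is correct is a function of the displayed tuple. Data processing gives $\Delta(a,a')\le1/\kappa$.

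Completeness gives $a\ge\alpha_0$. If $a'<\alpha_1$, then monotonicity of the divergence would give $\Delta(a,a')\ge\Delta(\alpha_0,\alpha_1)>1/\kappa$. Hence $a'\ge\alpha_1$.

*Security.* Let $z\notin L$ and let $A$ be an adversary. Define a class by drawing $J$, seeds $r_1,\dots,r_{J-1}$, and coins $\omega$ for $A$, and setting
$$U(\pi,x)=A\big(z,J,(r_1,\pi_1),\dots,(r_{J-1},\pi_{J-1}),x;\ \omega\big).$$
Here $\pi_1,\pi_2,\dots$ are consecutive $\ell$-bit blocks of $\pi$. The circuit $U$ is independent of $\rho$, and it uses at most $(k-1)\ell\le\kappa\ell s$ bits of $\pi$.

For each $U$ and $\rho$, one available choice of $\pi$ is the list of true answers. The seed $r_J$ is independent of $U$, $\rho$, and this $\pi$. Thus the correlation of $A$ with $B$ is at most
$$\mathbb E_{U,\rho}\max_\pi\mathrm{corr}\big(U(\pi,\cdot),\mathcal E_{z,\rho}\big)\le\beta+o(1)\le\beta_1 .$$
Note that the class is uniform when $A$ is. ◀

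▶ **Lemma 20** (following [17, 12]). *Let $\alpha_1,\beta_1\in(0,1)$ be rational constants with $\beta_1<\alpha_1^2$. An $(\alpha_1,\beta_1)$-scheme for $L$ yields $\mathsf{P/poly}$-secure witness encryption for $L$ with decryption error at most $2^{-n}$.*

**Proof.** We apply three transformations.

First, choose $k=O(\log n)$ with $(\beta_1/\alpha_1^2)^k\le1/(10n)$. Take $k$ independent samples and XOR their labels. Correlations of independent decodings multiply, so by Lemma 14 the result is an $(\alpha_1^k,\beta_1^k)$-scheme.

Second, let $t=\lceil4n\alpha_1^{-2k}\rceil=\mathrm{poly}(n)$. Draw $t$ samples $(X_i,B_i)$ of the new scheme and a uniform bit $B$. Output $(X_i,B_i\oplus B)_{i\le t}$ with label $B$. By Hoeffding's inequality, majority decoding errs with probability at most $\exp(-t\alpha_1^{2k}/2)\le e^{-2n}$.

An adversary predicting $B$ with correlation $\delta$ distinguishes, with advantage $\delta$, all labels flipped from none flipped. Flip the labels one at a time and apply Fact 13 at a uniformly random step. This gives a predictor for one sample with correlation $\delta/t$. Hence
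$$\delta\le t\beta_1^k+\mathsf{negl}(n)\le 1/2+\mathsf{negl}(n).$$

Third, take $n$ independent samples of the second scheme and XOR their labels, obtaining $(X,B)$. Decoding errs with probability at most $ne^{-2n}\le2^{-n}$. By Lemma 14, adversaries have correlation at most $2^{-n}+\mathsf{negl}(n)$.

Encrypt $\mu$ as $(X,B\oplus\mu)$, and append fresh coins for the decoder so that decryption is deterministic. Security follows from Fact 13. ◀

**Proof of Theorem 2.** Lemmas 19 and 20 show that item 2 implies item 1. Every step in their security arguments turns a uniform adversary into a uniform adversary or class, which proves the last assertion of the theorem.

To derive item 3 from item 1, use the reduction of [5]. It outputs the distribution $(\mathsf{Enc}(z,b),b)$ for a uniform bit $b$. The concept is $\mathsf{Dec}(\cdot,z,w)$, described by a padded encoding of $w$. This reduction has no coins, so the best $U$ and $\pi$ in a class depend only on $z$ and can be given to an adversary as advice. Strong soundness at every polynomial gap follows from security.

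Finally, item 3 implies item 2 because a deterministic reduction is $1$-local. ◀

▶ **Remark 21** (A fixed gap in circuit size). Lemma 19 also applies in the setting of [5, Remark 11]. Consider a perfectly complete reduction to $\mathsf{CGL}_{s_1}^{s_2}[\varepsilon]$ that fails with probability $\delta$ on no-instances. Suppose each example reads $\ell$ bits of $\rho$, and that computing and evaluating the concept takes time $T$ given random access to $\rho$.

Take $k=10s$, and replace the disclosed views by the list of positions read and their values. The divergence bound shows that decoding succeeds with probability at least $2^{-1/10}>0.93$. By sampling $\rho'$ lazily, decoding takes time $(T+s\ell)\,\mathrm{polylog}(n)$, however large the polynomial $N$ is.

On no-instances, circuits of size $s_2$ predict the label with correlation at most $2\varepsilon+\delta$, since the list can be hard-wired. So this weak scheme resists predictors larger than its decoding time once $s_2\gg T+s\ell$.

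#### 3.1.2 Proof of Theorem 3

**Proof.** From perfectly correct witness encryption, the deterministic reduction in the proof of Theorem 2 meets the new condition with $\ell=q=1$.

For the converse, let $\tau=\lceil\log^2n\rceil$ and $M=2q\tau$. Encrypt a bit $\mu$ as follows.

> Draw $\rho$ and run the sampler $2M$ times independently, obtaining examples $(x_j,b_j)$. Let $P$ be the set of positions of $\rho$ read in the first $M$ runs. If some position outside $P$ is read in at least $\tau$ of the last $M$ runs, output $\mu$ in the clear, with a flag. Otherwise output $P$, $\rho|_P$, and $(x_j,b_j\oplus\mu)$ for $M<j\le2M$.

To decrypt an unflagged ciphertext, let $\rho'$ equal $\rho$ on $P$ and zero elsewhere. Compute $K'=W(z,w,\rho')$, and output the majority of the $M$ bits $\mathrm{Ev}(z,K',x_j)\oplus(b_j\oplus\mu)$.

*Correctness.* Let $Q$ be the set of positions that $W$ reads in $\rho'$. Let $\rho''$ equal $\rho'$ on $Q$ and $\rho$ elsewhere. Then $W(z,w,\rho'')=K'$, and $\rho''$ differs from $\rho$ only within $Q\setminus P$.

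If run $j$ reads no position of $Q\setminus P$, then its seed produces $(x_j,b_j)$ under $\rho''$ as well. Perfect completeness then gives $\mathrm{Ev}(z,K',x_j)=b_j$. At most $q(\tau-1)<M/2$ of the last $M$ runs read a position of $Q\setminus P$. So the majority is always $\mu$.

*Security.* Fix $\rho$ and a position $i$. Given that exactly $c\ge\tau$ of the $2M$ runs read $i$, those runs form a uniform $c$-element subset. It lies within the last $M$ runs with probability at most $2^{-c}$. Thus the flag appears with probability at most $N2^{-\tau}=\mathsf{negl}(n)$, and it suffices to analyze the variant that never raises it.

Suppose an adversary distinguishes the two messages in this variant with advantage $\delta$. Flip the $M$ labels one at a time and apply Fact 13. For a uniform $j\in\{M+1,\dots,2M\}$, we obtain a predictor for $b_j$ with correlation $\delta/M$, given $x_j$ and the views of the other $2M-1$ runs.

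As in Lemma 19, place $j$, the other seeds, and the predictor's coins in $U$, and place the answers in $\pi$. This class has budget at most $2M\ell=4q\ell\tau$. Strong soundness makes $\delta/M$, and hence $\delta$, negligible. ◀

### 3.2 NP-hardness below the threshold

Both reductions rely on the following estimate. Vectors and matrices are over $\mathbb F_2$.

▶ **Lemma 22.** *Let $Ac=y$ be a linear system, let $\xi$ be uniform, and let $p$ be a random vector independent of $\xi$. Every function predicts $\langle y,\xi\rangle$ from $A^{\mathsf T}\xi+p$ with correlation at most*
$$\Big(\sum_{c:\,Ac=y}\big(\mathbb E_p(-1)^{\langle c,p\rangle}\big)^2\Big)^{1/2}.$$

**Proof.** Write the predictor as a $\pm1$-valued function $h$. Its Fourier expansion gives
$$\mathbb E\big[h(A^{\mathsf T}\xi+p)(-1)^{\langle y,\xi\rangle}\big]=\sum_{c:\,Ac=y}\hat h(c)\,\mathbb E_p(-1)^{\langle c,p\rangle}.$$
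Apply the Cauchy–Schwarz inequality and Parseval's identity. ◀

#### 3.2.1 Proof of Theorem 5

**Proof.** Let $t=\lfloor\ell/6\rfloor$ and $\kappa_0=\sigma\eta/1000$, with $\sigma$ from Lemma 16. Take $\ell$ large enough that $\ell\le7t$, $\kappa_0\ell\ge1$, and $2^{-\sigma t/2}\le\eta/4$. Apply Lemma 15 with $\varepsilon=\eta/(4t)$ to obtain $M$ equations.

*A two-prover game.* Take a left copy and a right copy of the vertex set $[M]^t$. A label of a vertex is a vector in $\mathbb F_2^{3t}$ that assigns a value to each variable slot of its $t$ equations.

To draw an edge $e$, pick a uniform left vertex $u$ and a uniform variable in each of its equations. For each chosen variable, pick a uniform equation containing it. These equations form the right vertex $v$, which is also uniformly distributed. The edge accepts $c=(c_u,c_v)$ if both labels satisfy their equations and agree on the chosen variables. This condition is a linear system $A_ec=y_e$ in $6t$ unknowns.

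A witness yields labels that are accepted with probability at least $1-2t\varepsilon$. If $z\notin L$, every assignment violates at least a quarter of the equations. So the game that compares a satisfying answer for a random equation with an answer for one of its variables has value at most $11/12$. In its $t$-fold repetition, the second prover can sample $v$ from the chosen variables and answer according to the label of $v$. By Lemma 16, every labeling is therefore accepted with probability at most $2^{-\sigma t}$.

*The reduction.* Let $\lambda=n$. The coins consist of a matrix $\rho_u\in\mathbb F_2^{3t\times\lambda}$ for each vertex $u$ on either side.

> Draw an edge $e$ with endpoints $u,v$, vectors $a_u,a_v\in\mathbb F_2^\lambda$, and a vector $\xi$. Output $x=\big(e,\ a_u,\ a_v,\ A_e^{\mathsf T}\xi+(\rho_ua_u,\rho_va_v)\big)$ and $b=\langle y_e,\xi\rangle$.

This takes $6t\le\ell$ parity queries. Drawing the edge from fair coins changes all probabilities by an exponentially small amount, which we ignore.

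*Completeness.* The concept stores $c_u$ and $c_u^{\mathsf T}\rho_u$ for every vertex, so
$$n\le s=2M^t(3t+\lambda)\le4M^t\lambda.$$
It takes the inner product of $c=(c_u,c_v)$ with the last part of $x$, and it removes the mask using the stored rows. The result is $\langle A_ec,\xi\rangle$, which equals $b$ whenever the edge accepts. The correlation is at least $1-4t\varepsilon=1-\eta$.

*Soundness.* Let $z\notin L$ and $S=\kappa_0\ell s$. Fix any function $h$, and let
$$G=\{\rho:\mathrm{corr}(h,\mathcal E_{z,\rho})>\eta\}.$$
We show that $G$ has density less than $2^{-2S}$. A union bound then shows that, except with probability $2^{-S}\le2^{-n}$, all members of any fixed class of $2^S$ functions have correlation at most $\eta$.

Suppose $G$ has density at least $2^{-2S}$. A *fixing* specifies, for each vertex $u$, a subspace $\Lambda_u\subseteq\mathbb F_2^{3t}$ and the linear map $c_u\mapsto c_u^{\mathsf T}\rho_u$ on that subspace. Its *rank* is $D=\sum_u\dim\Lambda_u$. A uniform $\rho$ satisfies it with probability $2^{-\lambda D}$.

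Call a fixing *heavy* if at least a $2^{-\lambda D/2}$ fraction of $G$ satisfies it. The fixing of rank zero is heavy. Choose a heavy fixing of maximum rank $D$, and let $G'\subseteq G$ be the nonempty set of tables satisfying it. From $2^{-2S}2^{-\lambda D/2}\le2^{-\lambda D}$ we get
$$D\le4S/\lambda\le16\kappa_0\ell M^t .$$
By maximality, if $c_u\notin\Lambda_u$, then $c_u^{\mathsf T}\rho_u$ takes each value with probability less than $2^{-\lambda/2}$ over $\rho\in G'$.

Call an edge *covered* if it accepts some pair in $\Lambda_u\times\Lambda_v$. By Markov's inequality, the probability that an endpoint has dimension greater than $\sigma t/4$ is at most
$$\frac{D}{(\sigma t/4)M^t}\le\frac{448\kappa_0}{\sigma}<\frac\eta2 .$$
Now label each vertex by a uniform element of its subspace. A covered edge whose endpoints both have dimension at most $\sigma t/4$ accepts with probability at least $2^{-\sigma t/2}$. Such edges therefore have total probability at most $2^{-\sigma t/2}\le\eta/4$. Altogether, covered edges have probability at most $3\eta/4$.

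Fix an uncovered edge $e$ and a solution $c$ of $A_ec=y_e$. Then $c_u\notin\Lambda_u$ or $c_v\notin\Lambda_v$, and so
$$\mathbb E_{a_u,a_v}\Big(\mathbb E_{\rho\in G'}(-1)^{c_u^{\mathsf T}\rho_ua_u+c_v^{\mathsf T}\rho_va_v}\Big)^2\le2^{-\lambda/2}.$$
Indeed, the left side is the collision probability of $(c_u^{\mathsf T}\rho_u,c_v^{\mathsf T}\rho_v)$ over $G'$. There are at most $2^{6t}$ solutions. By Lemma 22 and Jensen's inequality, the correlation of $h$ on this edge, averaged over $\rho\in G'$, is at most $2^{3t-\lambda/4}=o(1)$.

Hence $\mathbb E_{\rho\in G'}\,\mathrm{corr}(h,\mathcal E_{z,\rho})\le3\eta/4+o(1)$. This contradicts $G'\subseteq G$. ◀

#### 3.2.2 Proof of Theorem 6

We first put Lemma 17 in inhomogeneous form.

▶ **Lemma 23.** *For every constant $\zeta\in(0,1)$, each $L\in\mathsf{NP}$ reduces in deterministic polynomial time to a system $Ac=y$ in $\ell\ge n$ unknowns and an integer $1\le k\le\ell^\zeta$, as follows. A witness efficiently yields a solution of weight at most $k$. If $z\notin L$, every solution has weight at least $k\ell^{1-\zeta}$.*

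**Proof.** Apply the Cook–Levin reduction and Lemma 17 with $\varepsilon=\zeta/3$, obtaining a code $C$ of length $\ell_0$ and a threshold $k$.

We may assume $k<\ell_0^\varepsilon$. Otherwise $z\notin L$ holds exactly when $C=\{0\}$, and we can replace $C$ by $\{0\}\subseteq\mathbb F_2^n$ or by $\mathbb F_2^n$, with $k=1$. We may also assume $\ell_0\ge n$, by passing to the least tensor power of length at least $n$. Tensoring raises the length, the threshold, and the minimum distance to the same power, and the witnessing codeword can be tensored as well.

Take the $k\times\ell_0$ Vandermonde matrix on distinct points of the field of size $2^{\lceil\log\ell_0\rceil}$, and expand its rows in binary. This gives vectors $v_1,\dots,v_d$, with $d=k\lceil\log\ell_0\rceil\le\ell_0^{2\varepsilon}$. Any $k$ columns are independent, so each nonzero vector of weight at most $k$ has inner product $1$ with some $v_j$.

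The system has unknowns $c^1,\dots,c^d\in\mathbb F_2^{\ell_0}$ and requires
$$c^1,\dots,c^d\in C,\qquad\sum_j\langle v_j,c^j\rangle=1 .$$
A nonzero codeword of weight at most $k$, placed in a suitable block, gives a solution. Conversely, every solution contains a nonzero codeword. Finally, $\ell=d\ell_0\le\ell_0^{1+2\varepsilon}$, so $\ell^{1-\zeta}\le\ell_0^{1-\varepsilon}$. ◀

**Proof of Theorem 6.** Apply Lemma 23 with $\zeta=\gamma/2$, and put $D=k\ell^{1-\zeta}$ and $m=\ell\lceil\log^2\ell\rceil$.

Let $C_0$ be a constant such that a lookup in a hard-wired table of $\lambda\ge2$ bits, followed by two XORs, costs at most $C_0\lambda$ gates. Let $\lambda$ be the largest power of two with $C_0k\lambda\le s_1(m)/2$. Then $k\lambda=\Theta(s_1(m))$, $\lambda\ge2$, and $\log\lambda=O(\log\ell)$.

*The reduction.* The coins form a table $\rho\in\{0,1\}^{\ell\times\lambda}$.

> Draw $j=(j_1,\dots,j_\ell)\in[\lambda]^\ell$ and $\xi$ uniformly. Output $x=\big(j,\ A^{\mathsf T}\xi+(\rho_{1,j_1},\dots,\rho_{\ell,j_\ell})\big)$, padded to length $m$, and $b=\langle y,\xi\rangle$.

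Each example reads $\ell$ bits of $\rho$.

*Completeness.* Given a solution $c$ of weight at most $k$, the concept hard-wires the rows of $\rho$ in the support of $c$. It unmasks the corresponding coordinates of $x$ and adds them, obtaining $\langle Ac,\xi\rangle=b$ on every example. Its size, counting inputs, is at most $m+C_0k\lambda\le s_1(m)$. The witness map reads at most $q=k\lambda$ bits of $\rho$.

*Soundness.* Let $z\notin L$, fix any function $h$, and let
$$G=\{\rho:\mathrm{corr}(h,\mathcal E_{z,\rho})>2^{-D/4}\}.$$
Suppose $G$ has density $\nu\ge2^{-\lambda D/8}$, and let $f=\mathbf 1_G/\nu$.

For a solution $c$, write $Q(c,j)=\{(i,j_i):c_i=1\}$. Over $\rho\in G$, the bias of the mask along $c$ is $\hat f(Q(c,j))$. Each such set has size at least $D$. A given set $Q$ arises from at most one $c$, and then with probability $\lambda^{-|Q|}$ over $j$. By Lemma 22, Jensen's inequality, and Lemma 18 with $\theta=2/\lambda$,
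$$
\begin{aligned}
\Big(\mathbb E_{\rho\in G}\,\mathrm{corr}(h,\mathcal E_{z,\rho})\Big)^2
&\le\sum_{|Q|\ge D}\lambda^{-|Q|}\hat f(Q)^2\\
&\le2^{-D}\sum_Q(2/\lambda)^{|Q|}\hat f(Q)^2
\ \le\ 2^{-D}\nu^{-4/\lambda}\ \le\ 2^{-D/2}.
\end{aligned}
$$
Here we used $\|f\|_{1+\theta}^2=\nu^{-2\theta/(1+\theta)}\le\nu^{-2\theta}$. The bound contradicts the definition of $G$, so $\nu<2^{-\lambda D/8}$.

Let $S=\lambda D/16=q\ell^{1-\gamma/2}/16$. By a union bound, except with probability $2^{-S}$, all members of any fixed class of $2^S$ functions have correlation at most $2^{-D/4}<2^{-m^{1-\gamma}}$. Since $S\ge q\ell^{1-\gamma}$, this gives the claimed strong soundness.

Finally, there are $2^{O(s_2\log s_2)}$ circuits of size $s_2=s_1(m)\,m^{1-\gamma}$, and $s_2\log s_2=o(S)$. So, except with probability $2^{-S}$, the output is a no-instance of $\mathsf{CGL}_{s_1}^{s_2}[\varepsilon]$. ◀

## 4 Concluding Remarks

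For randomized half-Levin reductions, the passage from unconditional NP-hardness to witness encryption occurs at gap $\Theta(\ell)$. The constants in Theorems 2 and 5 do not match, and Theorem 5 has imperfect completeness.

We do not know whether locality can be replaced by example length for arbitrary reductions. Our receiver must sample coins consistent with the disclosed information, and that may be hard if only the examples are disclosed. It also remains open whether NP-hardness of learning yields witness encryption when the reduction comes with no witness map.

## A The XOR Lemma

We include Levin's argument to make its uniformity explicit.

**Proof of Lemma 14.** Write labels and predictions as signs. For a prefix $v=(x_1,\dots,x_j)$, let
$$c(v)=\mathbb E\big[A(v,X_{j+1},\dots,X_k)\,B_{j+1}\cdots B_k\big].$$
This quantity lies in $[-1,1]$ and can be estimated by sampling. For $j<k$, we have $c(v)=\mathbb E[B\cdot c(v,X)]$.

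Put $\eta=\varepsilon/(10k)$ and $\theta_j=\beta^{k-j}+\varepsilon-5j\eta$. Then $\theta_j\ge\varepsilon/2$, $\theta_j\ge\beta\theta_{j+1}+5\eta$ for $j<k$, and $\theta_k>1$.

We maintain a prefix $v$ of length $j$ with $|c(v)|\ge\theta_j$, starting from the empty prefix. Draw $\mathrm{poly}(1/\eta)$ samples $X$ and estimate each $c(v,X)$ to within $\eta/2$. If some estimate has absolute value at least $\theta_{j+1}+\eta/2$, extend $v$ by that sample and repeat. Otherwise stop.

Except with probability $\eta/9$, three things hold at the end. The procedure has stopped at some $j<k$ with the invariant intact, since $\theta_k>1$. We have learned the sign of $c(v)$ by estimation. And, for $\theta=\theta_{j+1}+\eta\le3$, we have $\Pr_X[|c(v,X)|\ge\theta]\le\eta$.

Given the challenge $X$, estimate $c(v,X)$ with expected absolute error at most $\eta$. Clip the estimate to $[-\theta,\theta]$, multiply it by $\mathrm{sign}(c(v))/\theta$, and output a random sign with the resulting mean. Estimation and clipping each cost at most $\eta$ in expectation. So the correlation with $B$ is at least
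$$\frac{\theta_j-2\eta}{\theta}\ \ge\ \frac{\beta\theta+2\eta}{\theta}\ \ge\ \beta+\frac{2\eta}{3}.$$
Accounting for the failure probability leaves correlation at least $\beta+\eta/3=\beta+\varepsilon/(30k)$. ◀
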